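# Analysis of Overfitting in Multi-stage Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage convex relaxation starts from the Lasso and refines it through a sequence of reweighted $L_1$ problems. Under eigenvalue conditions, the refinement is known to help. We ask how many stages can be run on an *arbitrary* design before they start to hurt. Call $\ell$ stages safe if they increase the prediction risk by at most the order of the nonconvex penalty of the Lasso solution, an allowance that is needed even without noise. For $n$ observations, $d$ features and sub-Gaussian noise of level $\sigma$, we show the following.

- The regularization level that makes $\ell$ stages safe is $\lambda\asymp\sigma\sqrt{\ell\ln d/n}$. This is sufficient for a general class of regularizers. For capped-$L_1$ it is also necessary, for $\ell$ up to a power of $n$ and $d$.
- Past this threshold, the worst-case relative increase in risk is of order $\sigma^2\ln d/(n\lambda^2)$. At the usual choice of $\lambda$, it does not vanish as $n\to\infty$.
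- Bagging over just two perturbed copies of the response removes this increase, for every design and any number of stages.

**Keywords:** multi-stage convex relaxation, correlated design, overfitting, bagging

## 1. Introduction

We consider least squares regression with a concave sparse regularizer. The global minimizer is hard to compute, and a standard substitute is the local solution found by multi-stage convex relaxation (Zhang, 2010), also called local linear approximation (Zou and Li, 2008). The first stage is the Lasso, and each later stage decreases the nonconvex objective. It is therefore tempting to believe that running more stages can do little harm.

Existing theory supports this belief for well-conditioned designs. Under a sparse eigenvalue condition, Zhang (2010) showed that order $\ln\ln d$ stages remove the bias of the Lasso on large coefficients. That paper closes with an empirical observation that its theory does not cover. With highly correlated features, the convex solution can be the better one, apparently because local solutions are unstable, and bagging may be a remedy.

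We turn this observation into a quantitative question: *with no condition on the design, for how many stages is the procedure guaranteed to predict about as well as its own starting point?* Every stage decreases the same penalized objective, so one might expect the number of stages to be irrelevant. We show that there is a threshold, at order $n\lambda^2/(\sigma^2\ln d)$ stages.

The main contribution is the lower bound in Section 3.2. It gives a design on which the procedure records the signs of the noise in its second stage, and then amplifies them over many stages while the training error hardly changes. Section 3.1 gives matching upper bounds, and Section 3.3 shows that bagging removes the effect. The proofs are in the appendices.

## 2. Multi-stage Convex Relaxation on General Designs

This section describes the procedure and the standard against which we compare it.

### 2.1 Formulation

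We observe $y=\mu+\varepsilon\in\mathbb R^n$, where $\mu=X\bar w$ and $X$ is a fixed $n\times d$ matrix. Write $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. We assume only that the columns satisfy $\|X_j\|_n\le1$. The target $\bar w$ need not be sparse.

**Assumption 2.1** *The $\varepsilon_i$ are independent, and for some $\sigma>0$ they satisfy $\mathbf Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.*

The nonconvex objective is
$$F(w)=\|y-Xw\|_n^2+P(w),\qquad P(w)=\lambda\sum_{j=1}^dg(|w_j|).$$
Here $g$ is concave and nondecreasing, with $g(0)=0$, $g'(0)=1$ and $g(\lambda)\ge\lambda/2$. At positive arguments, $g'$ denotes the left derivative. This class contains the regularizers covered by Theorem 2 of Zhang (2010). The main example is capped-$L_1$, $g(x)=\min(x,\alpha)$ with $\alpha\ge\lambda$, for which $P(w)\le\lambda\alpha\|w\|_0$.

> Set $\lambda_j^{(0)}=\lambda$ for all $j$. For $\ell=1,2,\ldots$, compute
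> $$\hat w^{(\ell)}\in\arg\min_w\Big[\|y-Xw\|_n^2+\sum_j\lambda_j^{(\ell-1)}|w_j|\Big],\qquad \lambda_j^{(\ell)}=\lambda g'(|\hat w_j^{(\ell)}|).$$

*Figure 1: The multi-stage procedure. Ties are broken by a fixed measurable rule.*

**Definition 1** *The prediction loss, the risk of stage $\ell$, and the noise ratio are*
$$L(w)=\|Xw-\mu\|_n^2,\qquad R_\ell=\mathbf EL(\hat w^{(\ell)}),\qquad \delta=\frac{\sigma^2\ln(3d)}{n\lambda^2}.$$

Thus $R_1$ is the risk of the Lasso. The usual choice $\lambda\asymp\sigma\sqrt{\ln d/n}$ makes $\delta$ a small constant. For example, the condition on $\lambda$ in Zhang (2010), with failure probability at most $2/3$, gives $\delta\le1/800$.

### 2.2 An Unavoidable Allowance

We cannot expect $R_\ell\le R_1$, even without noise. Take capped-$L_1$ and two features of unit norm with correlation $r>0$, where $1-r^2=\lambda/(2\alpha)$. Let $\bar w=(3\alpha,\alpha)$ and $\varepsilon=0$.

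The Lasso shrinks both coefficients by $\lambda/(2+2r)$ and has loss at most $\lambda^2/2$. The second stage penalizes only the second coefficient. It returns the fixed point $((3+r)\alpha,0)$, whose loss is $\lambda\alpha/2$.

For $\alpha\ge2\lambda$, orthogonal copies of this example show that the loss can increase by a constant multiple of $P(\hat w^{(1)})$. We therefore call $\ell$ stages *safe* if $R_\ell-R_1=O(\mathbf EP(\hat w^{(1)})+\lambda^2)$ uniformly over designs, targets and noise distributions satisfying Assumption 2.1. When $\alpha\asymp\lambda$, the allowance is of order $\lambda^2$ per feature selected by the Lasso.

## 3. The Safe Number of Stages

### 3.1 Upper Bounds

**Theorem 2** *Let Assumption 2.1 hold, and let $\delta\le1/64$.*

*(a) If $\ell\le1/(16\delta)$, that is, if $\lambda\ge4\sigma\sqrt{\ell\ln(3d)/n}$, then*
$$R_\ell\le R_1+2\,\mathbf EP(\hat w^{(1)})+\lambda^2.$$

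*(b) For every $\ell$,*
$$R_\ell\le(1+128\delta)R_1+4\,\mathbf EP(\hat w^{(1)})+\lambda^2.$$

Earlier guarantees for local solutions assume sparse eigenvalue, restricted eigenvalue or restricted strong convexity conditions (Zhang, 2010, 2013; Fan et al., 2014; Loh and Wainwright, 2015; Feng and Zhang, 2019). Elsener and van de Geer (2018) obtain leading constant one for stationary points, but for norm penalties and under a curvature condition.

The closest earlier work is Zhang and Zhang (2012), who bound the prediction error of global solutions through a null consistency condition. Our control of the noise is a version of that condition, and part (b) is in the spirit of their results. Part (a) also uses the path of the algorithm: moving the fit by a distance $D$ in $\ell$ stages must decrease $F$ by at least $D^2/\ell$.

### 3.2 Overfitting Past the Threshold

The restriction on $\ell$ in part (a) and the factor $1+128\delta$ in part (b) may look like artifacts of the proof. Our main result shows that both have the correct order.

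**Theorem 3** *Consider capped-$L_1$ with $\alpha=a\lambda$ and $a\ge9$. There are constants $c,C>0$, depending only on $a$, with the following property. Let $\delta\le1/64$, and let $m$ be an integer such that*
$$m\ge C/\delta,\qquad d\ge4m^4,\qquad n\ge\delta m^2\ln(3d).$$

*(a) There exist $X$ and $\bar w$ such that, for every $\varepsilon\in\{-\sigma,\sigma\}^n$, each stage has a unique solution, the procedure reaches a fixed point within $m$ stages, and*
$$\|\hat w^{(1)}\|_0=m+2,\qquad 12m^2\lambda^2\le L(\hat w^{(1)})\le13m^2\lambda^2,$$
$$L(\hat w^{(\ell)})\ge L(\hat w^{(1)})+c\,\delta m^2\lambda^2\qquad\text{for all }\ell\ge m.\tag{1}$$

*(b) Suppose also that $\delta\le1/640$ and $m\ge C\ln(3d)/\delta$. Then there exist $X$ and $\bar w$ for which the same conclusions hold under $N(0,\sigma^2I)$ noise with probability at least $1-1/d$, with $\delta/\ln(3d)$ in place of $\delta$ in (1).*

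Independent random signs satisfy Assumption 2.1, so part (a) can be compared directly with Theorem 2. This has two consequences.

First, take $m=\ell$. The increase in risk is then at least of order $\delta\ell$ times the allowance. Within the stated range of dimensions, $\ell$ stages are therefore safe if and only if $\delta\ell=O(1)$, that is,
$$\lambda\gtrsim\sigma\sqrt{\ell\ln d/n}.$$
In particular, the $\ln\ln d$ stages used by Zhang (2010) are not safe at the usual $\lambda$. Enlarging $\lambda$ by a factor of order $\sqrt{\ln\ln d}$ is necessary and sufficient to make them safe.

Second, (1) gives $R_\ell\ge(1+c\delta/13)R_1$, while the allowance is only $O(R_1/m)$. The best leading constant in Theorem 2(b) is therefore $1+\Theta(\delta)$, whatever constant multiplies the allowance.

The construction rests on the identity
$$L(w)-L(w')=\|y-Xw\|_n^2-\|y-Xw'\|_n^2+2\langle\varepsilon,X(w-w')\rangle_n.\tag{2}$$
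We need the fit to travel far in a direction correlated with the noise, while gaining little in training error. Two groups of features achieve this.

The first group consists of *blocks* of nearly identical features. The Lasso selects none of them. The second stage selects one feature from each block, and this choice records the signs of order $\ln d$ noise variables.

The second group consists of pairs of features that we call *drivers*. When an intercept-like coefficient advances, a few driver coefficients land below the cap and are penalized again. Each is replaced by its partner, which becomes unpenalized and pushes the intercept further. The process sustains itself, and it gains only $O(\lambda^2)$ in training error per stage. The selected block coefficients grow with the intercept, and so does the fitted copy of the noise.

Refitting procedures have been compared with the Lasso by Belloni and Chernozhukov (2013), Chzhen et al. (2019) and Liu (2026). Kapetanios et al. (2026) give an example in which the multi-stage procedure fails to correct the Lasso's support. We know of no earlier result in which prediction deteriorates with the number of stages.

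### 3.3 Bagging

Because the design is fixed, we use the form of bagging (Breiman, 1996) that perturbs the responses, called output smearing by Breiman (2000). Let $\xi_1,\ldots,\xi_B$ be independent $N(0,I)$ vectors, independent of $y$. Run Figure 1 for $\ell$ stages on each response $y+3\sigma\xi_i$, and average the $B$ solutions.

Let $R_{\ell,B}$ be the expected loss of this average. Let $w_*^{(\ell)}$ denote the solution for a single perturbed response.

**Theorem 4** *Let Assumption 2.1 hold, and let $\delta\le1/640$. For all $B\ge2$ and $\ell\ge1$,*
$$R_{\ell,B}\le R_{1,B}+\mathbf EP(w_*^{(1)})+160\sigma^2/n.$$
*Moreover, with $S=\mathbf EP(\hat w^{(1)})+\mathbf EP(w_*^{(1)})+160\sigma^2/n$,*
$$\sqrt{R_{\ell,B}}\le\sqrt{R_1}+2\sqrt S.$$

The first inequality says that after bagging, any number of stages is safe at the usual $\lambda$. The second compares the bagged procedure with the ordinary Lasso, again with leading constant one.

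Bühlmann and Yu (2002) explained the benefit of bagging through the smoothing of hard decisions. Our proof uses an idea familiar from mixing estimators (Leung and Barron, 2006): the variance removed by averaging pays for the correlation between the fit and the noise. Together with Theorem 3, it gives the following separation.

**Corollary 5** *Consider capped-$L_1$ with $d=n^2$, $\delta=1/2000$ and $\alpha=10\lambda$, and let the noise be independent random signs of size $\sigma$. There are designs and targets with $R_1=\Theta(\sigma^2)$ such that, as $n\to\infty$ and uniformly over $\ell\ge\sqrt n$,*
$$R_\ell\ge R_1+\Omega(\sigma^2),\qquad R_{\ell,2}\le R_1+o(\sigma^2).$$

## 4. Discussion

Refining the Lasso can hurt in two ways. The first is a bias of the order of the penalty of the Lasso solution. It can appear in the second stage and needs no noise. The second is overfitting. It can exceed that allowance only after order $n\lambda^2/(\sigma^2\ln d)$ stages, but can then exceed it by an arbitrarily large factor. Early stopping, a larger $\lambda$, and bagging each prevent the second effect.

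The lower bound is a worst-case statement about a specially constructed design, and it does not show that the effect is common in practice. We have proved it only for capped-$L_1$. It is sharp under Assumption 2.1, but for Gaussian noise our upper and lower bounds differ by a factor $\ln d$. Finally, Theorem 4 concerns perturbed responses and expected loss. We have not analyzed resampling of rows.

## Appendix A. Proofs of Theorems 2 and 4

Concavity gives $\frac12\min(x,\lambda)\le g(x)\le x$ and $P(w-w')\le P(w)+P(w')$. The first lemma collects two standard consequences of convexity.

**Lemma 6** *For every $\ell$,*
$$F(\hat w^{(1)})-F(\hat w^{(\ell)})\ge\ell^{-1}\|X(\hat w^{(\ell)}-\hat w^{(1)})\|_n^2.\tag{3}$$
*If $w$ and $w'$ are Lasso solutions for responses $y$ and $y'$, then*
$$\|X(w-w')\|_n^2\le\langle y-y',X(w-w')\rangle_n.\tag{4}$$

**Proof** Let $\hat w$ minimize $J$, the sum of $\|y-Xw\|_n^2$ and a convex function. The first order condition gives $J(w)\ge J(\hat w)+\|X(w-\hat w)\|_n^2$. Adding this inequality for the two Lasso problems gives (4).

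By concavity, $P(w)-P(\hat w^{(i)})\le\sum_j\lambda_j^{(i)}(|w_j|-|\hat w_j^{(i)}|)$. The inequality for $J$ at stage $i+1$ therefore gives
$$F(\hat w^{(i)})-F(\hat w^{(i+1)})\ge\|X(\hat w^{(i+1)}-\hat w^{(i)})\|_n^2.$$
Summing and applying the Cauchy–Schwarz inequality proves (3). ∎

In particular $F(\hat w^{(\ell)})\le F(\hat w^{(1)})\le\|y\|_n^2$, so the expectations below are finite. The next lemma is a form of the null consistency of Zhang and Zhang (2012), with an arbitrary center $h$. Its proof combines a union bound over supports with Maurey's sampling argument (Pisier, 1981).

**Lemma 7** *Let $Z$ satisfy Assumption 2.1 with parameter $\tau$. Fix $h\in\mathbb R^n$, and suppose that $16\tau^2\ln(3d)/(n\lambda^2)\le\gamma\le1/4$. There is a random variable $\Gamma\ge0$ with $\mathbf E\Gamma\le4\tau^2/(\gamma n)$ such that, for all $w$,*
$$2\langle Z,Xw-h\rangle_n\le\gamma\|Xw-h\|_n^2+P(w)+\Gamma.$$

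**Proof** For $I\subset\{1,\ldots,d\}$, let $\Pi_I$ project onto the span of $h$ and the columns in $I$. With an independent $\xi\sim N(0,I_n)$,
$$\mathbf Ee^{\|\Pi_IZ\|_2^2/(4\tau^2)}=\mathbf Ee^{\xi^\top\Pi_IZ/(\sqrt2\tau)}\le\mathbf Ee^{\|\Pi_I\xi\|_2^2/4}\le2^{(|I|+1)/2}.$$
Let $\Gamma_0=\max_I[\|\Pi_IZ\|_2^2/(4\tau^2)-|I|\ln(3d)]\ge0$. Then $\mathbf Ee^{\Gamma_0}\le\sqrt2(1+\sqrt2/(3d))^d<e$, so $\mathbf E\Gamma_0\le1$. Set $\Gamma=4\tau^2\Gamma_0/(\gamma n)$. Every $v$ with support $I$ satisfies
$$2\langle Z,Xv-h\rangle_n-\gamma\|Xv-h\|_n^2\le\frac{\|\Pi_IZ\|_2^2}{\gamma n}\le\Gamma+\frac{\lambda^2}4\|v\|_0.\tag{5}$$

Given $w$, draw $v$ with independent coordinates as follows. If $|w_j|\ge\lambda$, set $v_j=w_j$. Otherwise set $v_j=\lambda\,\mathrm{sgn}(w_j)$ with probability $|w_j|/\lambda$, and $v_j=0$ with the remaining probability. With $N=\sum_j\min(1,|w_j|/\lambda)$, we have
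$$\mathbf E_vv=w,\qquad\mathbf E_v\|v\|_0=N,\qquad\mathbf E_v\|Xv-h\|_n^2\le\|Xw-h\|_n^2+\lambda^2N.$$
Average (5) over $v$, and use $(\gamma+1/4)\lambda^2N\le\lambda^2N/2\le P(w)$. ∎

**Lemma 8** *Let $Z=\varepsilon+3\sigma\xi$, where $\xi\sim N(0,I_n)$ is independent of $\varepsilon$. Every square integrable $\varphi(Z)$ satisfies $\mathrm{Var}(\mathbf E[\varphi(Z)\mid\varepsilon])\le\frac12\mathrm{Var}(\varphi(Z))$.*

**Proof** First let $n=1$. Let $p_x$ be the density of $N(x,9\sigma^2)$, let $p=\mathbf Ep_\varepsilon$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. The Cauchy–Schwarz inequality bounds the ratio of the two variances by $\mathbf E\int p_\varepsilon^2/p-1$. By Jensen's inequality,
$$\mathbf E\int\frac{p_\varepsilon^2}{p}\le\mathbf E\int\frac{p_\varepsilon^2}{p_{\varepsilon'}}=\mathbf Ee^{(\varepsilon-\varepsilon')^2/(9\sigma^2)}\le(1-4/9)^{-1/2}<\frac32.$$
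Here we used that $\varepsilon-\varepsilon'$ is sub-Gaussian with parameter $\sqrt2\sigma$.

For general $n$ we tensorize, as in Witsenhausen (1975). The conditional expectation is a tensor product of one-dimensional operators. Each fixes constants, and maps centered functions to centered functions with squared norm at most $1/2$. The product therefore has squared norm at most $1/2$ on the orthogonal complement of the constants. ∎

### A.1 Proof of Theorem 2

Let $\Delta=\hat w^{(\ell)}-\hat w^{(1)}$. Apply Lemma 7 to $\Delta$ with $Z=\varepsilon$, $h=0$ and $\gamma=16\delta$, so that $\mathbf E\Gamma\le\lambda^2/4$. Together with (2), (3) and $P(\Delta)\le P(\hat w^{(\ell)})+P(\hat w^{(1)})$, it gives
$$L(\hat w^{(\ell)})-L(\hat w^{(1)})\le(\gamma-\ell^{-1})\|X\Delta\|_n^2+2P(\hat w^{(1)})+\Gamma.$$
Taking expectations proves (a).

For (b), use $\|X\Delta\|_n^2\le2L(\hat w^{(\ell)})+2L(\hat w^{(1)})$ to obtain
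$$(1-2\gamma)R_\ell\le(1+2\gamma)R_1+2\mathbf EP(\hat w^{(1)})+\lambda^2/4.$$
Since $\gamma\le1/4$, we have $1-2\gamma\ge1/2$ and $(1+2\gamma)/(1-2\gamma)\le1+8\gamma$. ∎

### A.2 Proof of Theorem 4

Write a perturbed response as $y_*=\mu+Z$, where $Z$ has sub-Gaussian parameter $\sqrt{10}\sigma$. Let $F_*$ be its nonconvex objective, and put
$$h_\ell=\mathbf EXw_*^{(\ell)},\qquad V_\ell=\mathbf E\|Xw_*^{(\ell)}-h_\ell\|_n^2.$$
Let $V'$ be the corresponding variance of $\mathbf E[Xw_*^{(\ell)}\mid y]$. Lemma 8 gives $V'\le V_\ell/2$. The replicates are independent given $y$, so
$$R_{\ell,B}=\|h_\ell-\mu\|_n^2+V'+\frac{V_\ell-V'}B\le\|h_\ell-\mu\|_n^2+\frac34V_\ell.\tag{6}$$
Expanding the square gives
$$\mathbf EF_*(w_*^{(\ell)})-\mathbf E\|Z\|_n^2=\|h_\ell-\mu\|_n^2+V_\ell-2\mathbf E\langle Z,Xw_*^{(\ell)}-h_\ell\rangle_n+\mathbf EP(w_*^{(\ell)}).\tag{7}$$

By (6) and Lemma 7 with $h=h_\ell$ and $\gamma=1/4$, the right side of (7) is at least $R_{\ell,B}-160\sigma^2/n$. By (3), the left side is at most its value at $\ell=1$. Applying (4) to two independent copies of $y_*$ gives $V_1\le\mathbf E\langle Z,Xw_*^{(1)}-h_1\rangle_n$. Hence
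$$R_{\ell,B}\le\|h_1-\mu\|_n^2+\mathbf EP(w_*^{(1)})+160\sigma^2/n.\tag{8}$$
The first claim follows because $\|h_1-\mu\|_n^2\le R_{1,B}$.

Now let $\Delta=w_*^{(1)}-\hat w^{(1)}$. Apply (4), and then Lemma 7 with noise $3\sigma\xi$, $h=0$ and $\gamma=1/4$. This gives
$$2\mathbf E\|X\Delta\|_n^2\le\tfrac14\mathbf E\|X\Delta\|_n^2+S.$$
Therefore $\|h_1-\mu\|_n\le\sqrt{R_1}+\sqrt S$, and (8) gives the second claim. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 5

Write $X=\sqrt{n/2}\,M$, $y=\lambda\sqrt{n/2}\,z$ and $w=\lambda v$. The columns of $M$ may have squared Euclidean norm up to $2$. Each stage minimizes
$$Q(v)+\sum_{j\text{ penalized}}|v_j|,\qquad Q(v)=\tfrac12\|z-Mv\|_2^2.$$
A feature is *free*, meaning unpenalized, if its coefficient in the previous stage exceeded $a$ in absolute value. For part (a), the noise entries of $z$ are $\pm\nu$, where $\nu^2=2\delta/\ln(3d)$ and so $\nu\le1/5$.

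The *correlation* of a feature is the inner product of its column with $z-Mv$. A vector solves a stage if and only if:

- free features have correlation $0$;
- penalized nonzero features have correlation equal to their sign;
- penalized zero features have correlation in $[-1,1]$.

In each solution found for part (a), the last condition is strict and the remaining columns are linearly independent. The solution is therefore unique.

### B.1 The Design

Set $b=\lfloor\frac12\log_2d\rfloor$ and $\zeta=b\nu^2$. Since $d$ is large, $\delta\le\zeta\le2\delta$. Define
$$\rho=\tfrac1{10},\qquad U=C_0a,\qquad H=\lceil c_0\zeta m^2\rceil,\qquad\kappa=\frac\rho{\sqrt m},\qquad\theta=\frac\rho{\sqrt{Hb}},$$
and let $f=\theta Hb\nu=\rho\sqrt{H\zeta}\le\sqrt H$.

We first choose a large absolute constant $C_0$, then a small $c_0$ depending on $a$, and finally a large $C$. Since $\zeta m\ge C$, we have
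$$m\ge C,\qquad H/m\ge c_0C,\qquad\nu/\theta\ge10\sqrt{c_0}\,C.\tag{9}$$
These three quantities may thus be taken as large as needed in terms of $U$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$, $c_0$ or $C$.

There are three kinds of features:

- Three *control* features have coefficients $2\sqrt H(t+1)$, $HU(u+1)$ and $(H-3\rho^2U)k$. We use $t,u,k$ as their coordinates.
- Each *driver* $j=1,\ldots,m$ has two features, with coefficients $p_j$ and $q_j$.
- Each *block* $i=1,\ldots,H$ has $2^b$ features, with coefficients $v_{i,\omega}$ for $\omega\in\{-1,1\}^b$.

We specify $M$ and the mean of $z$ by listing the entries of the residual $z-Mv$:
$$r_1=e_1-\rho(t-5U)-f/\rho,\qquad r_2=e_2-\sqrt H(u-U),\qquad r_3=e_3+\sqrt H(u-t-k),$$
$$G_j=\eta_j+t-2a-j-p_j-q_j,\qquad G_j'=\eta_j'+\frac1{2\kappa}-\kappa q_j,$$
$$D_i=\phi_i+t+u-\sum_\omega v_{i,\omega},\qquad D_i'=\psi_i-\theta\sum_\omega v_{i,\omega}\,\omega\in\mathbb R^b.$$
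Here $e_1,e_2,e_3,\eta_j,\eta_j',\phi_i$ and the entries of $\psi_i$ are the noise variables.

Every column has squared norm at most $2$. The matrix has full row rank, so the mean has the form $X\bar w$. There are $3+2m+H2^b\le2m^2\sqrt d\le d$ columns and $3+2m+H(b+1)\le\delta m^2\ln(3d)\le n$ rows. We pad with zero columns, and with zero rows of mean zero.

Put
$$x_j(t)=\eta_j+t-2a-j,\qquad\beta_j=\tfrac12+\kappa\eta_j',\qquad\omega_i=\mathrm{sgn}(\psi_i).$$
The correlations of $p_j$, $q_j$ and the $k$ feature are $G_j$, $G_j+\beta_j-\kappa^2q_j$ and $\sqrt Hr_3/(H-3\rho^2U)$, respectively. Also,
$$\begin{aligned}\partial_tQ&=\rho^2(t-5U)+f-\rho e_1-\sqrt Hr_3+\sum_jG_j+\sum_iD_i,\\ \partial_uQ&=H(u-U)-\sqrt He_2+\sqrt Hr_3+\sum_iD_i.\end{aligned}\tag{10}$$

We record one calculation for the blocks. Suppose that in each block only $v_i:=v_{i,\omega_i}$ is nonzero, and that its correlation is $\pi\in\{0,1\}$. Then
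$$D_i=\pi-\theta\|\psi_i\|_1+\rho^2v_i/H,\qquad v_i=\phi_i+t+u-D_i.\tag{11}$$
With $\rho_*^2=\rho^2/(1+\rho^2/H)$, it follows that
$$\sum_iD_i=\pi H-f+\rho_*^2(t+u)+O(1),\tag{12}$$
where the remainder does not depend on $(t,u)$. Moreover $v_i=t+u+O(1)$ whenever $|t+u|\le3m$. Any other feature $\omega$ of the block has correlation
$$\pi-\theta(\nu-\theta v_i)(b-\omega^\top\omega_i).\tag{13}$$

### B.2 The Path of the Procedure

Let $t_\ell$ denote the value of $t$ at stage $\ell$.

**Lemma 9** *At stage 1, $|t|,|u|\le1/8$ and $p_j=x_j(t)+1<-a$. All other coefficients vanish.*

**Proof** For a solution of this form, $G_j=-1$ and $D_i=\phi_i+t+u$. The optimality conditions for $t$ and $u$ are $\partial_tQ=-2\sqrt H$ and $\partial_uQ=-HU$. By (10), they read
$$(2H+\rho^2)t=-\sum_i\phi_i+O(m+\sqrt H),\qquad3Hu=-\sum_i\phi_i+O(\sqrt H).$$
By (9), their solution has $|t|,|u|\le1/8$. Both control coefficients then exceed $a$, and $p_j<-a$.

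It remains to check the zero coefficients. The $k$ feature has absolute correlation at most $1/3$, and $q_j$ has correlation $\beta_j-1\in(-1,0)$. Each block feature has absolute correlation at most $1/5+1/4+\theta\|\psi_i\|_1<1$. ∎

**Lemma 10** *At stage 2, $t=U/2+O(1)$, $u=U+O(1)$ and $k=U/2+O(1)$. Each driver has $p_j=x_j(t)$ and $q_j=0$. The only nonzero coefficient in block $i$ is $v_i=3U/2+O(1)$.*

**Proof** The free features are $t$, $u$ and all $p_j$. Taking $p_j=x_j(t)$ and $q_j=0$ gives $G_j=0$, and $q_j$ has correlation $\beta_j\in(0,1)$.

We seek a solution with $k>0$ and $v_i>0$. This requires $\sqrt Hr_3=H-3\rho^2U$ and (11) with $\pi=1$. By (10) and (12), the equations $\partial_tQ=\partial_uQ=0$ become the linear system
$$\rho^2(t-2U)+\rho_*^2(t+u)=O(1),\qquad H(u-U+2)+\rho_*^2(t+u)=O(\sqrt H).$$
Its solution gives the stated values of $t$ and $u$, and hence those of $k$ and $v_i$. For large $C_0$, we have $k>1$ and $2a<v_i<2U$. By (9), $\theta v_i<\nu$. Thus (13) lies in $[1-2\theta b\nu,1)\subset(-1,1)$. ∎

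**Lemma 11** *At every stage $\ell\ge3$,*
$$3U/2\le t_\ell\le2m,\qquad u=U+O(1),\qquad k=U-t_\ell+O(1),$$
*and the only nonzero coefficient in block $i$ is $v_i=t_\ell+U+O(1)$. Moreover $t_3=2U+O(a)$ and $0\le t_{\ell+1}-t_\ell\le230a$. A fixed point with $t>m$ is reached within $m$ stages.*

**Proof** *Controls and blocks.* At stage 3, the three controls and the features $(i,\omega_i)$ are free. While they remain free, we have $r_3=0$ and take (11) with $\pi=0$. The equation $\partial_uQ=0$ reads
$$H(u-U)+\rho_*^2(t+u)=O(\sqrt H).$$
It makes $u$ an affine function of $t$ with slope in $[-1/H,0]$. Substituting in (10) gives
$$\partial_tQ=\Phi(t)+\sum_jG_j,$$
where $\Phi$ is a fixed affine function with slope in $[\rho^2,2\rho^2]$ and $\Phi(2U)=O(1)$.

For $3U/2\le t\le2m$, the values of $u$, $k$ and $v_i$ are as stated, so all these features remain free. In this range (13) is $O(H^{-1/2}+m/H)$, so the other block features remain zero.

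*Drivers.* We call a driver *waiting* if only $p_j$ is free, *armed* if neither feature is free, and *fired* if only $q_j$ is free.

A waiting driver has $p_j=x_j(t)$, $q_j=0$ and $G_j=0$. It becomes armed if $|x_j(t)|\le a$, and otherwise keeps waiting.

For an armed driver put $\pi=1$, and for a fired driver put $\pi=0$. Consider
$$p_j=0,\qquad q_j=\frac{x_j(t)+\beta_j-\pi}{1+\kappa^2},\qquad G_j=\frac{\pi-\beta_j+\kappa^2x_j(t)}{1+\kappa^2}.\tag{14}$$
This gives $q_j$ correlation $\pi$. If $|x_j(t)|\le2m$, then $G_j\in[0.4,0.6]$ for an armed driver and $G_j\in[-0.6,-0.4]$ for a fired one. If also $x_j(t)\ge2a$, then $q_j>a$. In that case (14) satisfies the optimality conditions, and the driver is fired at the next stage.

*Induction.* Let $A_\ell$ be the set of drivers armed at stage $\ell$. Let $\Phi_\ell$ be the sum of $\Phi$ and the affine functions $G_j$ in (14), over armed and fired drivers. Since $m\kappa^2=\rho^2$, its slope lies in $[0.01,0.03]$.

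The root of $\Phi_\ell$ gives the solution of stage $\ell$, provided that it lies in $[3U/2,2m]$ and that $x_j\ge2a$ there for all armed and fired drivers. The latter holds if $t$ has never decreased and has advanced by at least $3a$ at every stage with armed drivers. We verify these conditions inductively. They imply
$$A_{\ell+1}=\{j:|x_j(t_\ell)|\le a\},$$
which also holds for $\ell=2$. Counting integers gives $|A_{\ell+1}|\le2a+2$. It also gives $|A_{\ell+1}|\ge2a-2$ whenever $3a+1\le t_\ell\le m$.

At stage 3 there are no fired drivers, so $\Phi_3(2U)=O(a)$ and $t_3=2U+O(a)$. For large $C_0$ and $C$, we obtain $t_2\ge3a+1$, $t_3-t_2\ge3a$ and $3U/2\le t_3\le m$.

For $\ell\ge3$, the equation $\Phi_\ell(t_\ell)=0$ and (14) give
$$-\Phi_{\ell+1}(t_\ell)=\frac{|A_\ell|}{1+\kappa^2}-\sum_{j\in A_{\ell+1}}\frac{1-\beta_j+\kappa^2x_j(t_\ell)}{1+\kappa^2}.\tag{15}$$
The right side is at most $2a+2$. If $t_{\ell-1}\le m$, then it is at least $0.99(2a-2)-0.6(2a+2)\ge0.4a$, because $a\ge9$. Dividing by the slope gives
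$$13a\le t_{\ell+1}-t_\ell\le230a.\tag{16}$$

Let $\ell_*$ be the first stage with $t_\ell>m$. Then $\ell_*\le4+m/(13a)$, and (16) holds for $3\le\ell\le\ell_*$. In particular $t_{\ell_*+1}>m+13a$, so $A_{\ell_*+2}$ is empty. By (15), the next step lies in $[0,230a]$. No further driver is armed, so stage $\ell_*+2\le m$ is a fixed point. Throughout, $t_\ell\le m+690a\le2m$, which completes the induction. ∎

### B.3 Proof of Theorem 3(a)

Lemma 9 gives $\|\hat w^{(1)}\|_0=m+2$. The quantity $2L/\lambda^2$ is the squared norm of the residual minus the noise. At stage 1, the rows $G_j'$ contribute $m/(4\kappa^2)=25m^2$ to it, and all other rows contribute $O(U^2H)$. For small $c_0$, this proves the bounds on $L(\hat w^{(1)})$.

We next bound the gain in training error. Correlations vanish on free features and are at most $1$ in absolute value on penalized ones. By convexity,
$$Q(v^{(\ell)})-Q(v^{(\ell+1)})\le\sum_{j\text{ penalized at stage }\ell}|v_j^{(\ell+1)}-v_j^{(\ell)}|.$$
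For $\ell=1,2$, Lemmas 9–11 bound this sum by $O(U^2H)$. For $\ell\ge3$, the only penalized coefficients that change are the $q_j$ with $j\in A_\ell\cup A_{\ell+1}$. There are $O(a)$ of them, and each changes by $O(a)$. There are at most $m\le H$ such stages, so the total decrease of $Q$ is $O(U^2H)$.

Finally, consider the inner product of the noise with the change in $Mv$ between stage 1 and the fixed point.

- The rows $D_i'$ contribute $\sum_i\theta\|\psi_i\|_1v_i\ge fm$, since $v_i\ge m$.
- The rows $G_j'$ contribute at most $3\kappa m\sum_j|\eta_j'|=3fm\sqrt{m/(Hb)}\le fm/2$ in absolute value.
- The other rows contribute $O(m+U\sqrt H+H)$, since $|G_j|$ and $|D_i|$ are at most $1$ at both ends.

Identity (2) now gives, for $\ell\ge m$,
$$\frac{L(\hat w^{(\ell)})-L(\hat w^{(1)})}{\lambda^2}\ge\frac{fm}2-O(U^2H)\ge\Big(\frac{\sqrt{c_0}}{20}-O(U^2c_0)\Big)\zeta m^2.$$
For small $c_0$, this proves (1) with $c=\sqrt{c_0}/40$. ∎

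### B.4 Proof of Theorem 3(b)

Use the same construction with $b=1$, $\zeta=\nu^2$ and $f=\theta H\,\mathbf E|\psi_1|=\sqrt{2/\pi}\,\rho\sqrt{H\zeta}$. The stronger condition on $m$ preserves (9). Call a block *exceptional* if $|\psi_i|\le2U\theta$. By (9), this has probability at most $2U\theta/\nu\le1/(2U)$.

Consider the following four events:

1. All noise variables in the construction are at most $1/5$ in absolute value.
2. $|\theta\sum_i|\psi_i|-f|\le1$.
3. $\sum_j|\eta_j'|\le2\nu m$.
4. At most $H/U$ blocks are exceptional.

Gaussian concentration and Hoeffding's inequality bound their failure probabilities by $2de^{-1/(50\nu^2)}$, $2e^{-50/\nu^2}$, $e^{-m/2}$ and $e^{-H/(2U^2)}$. Since $\nu^{-2}\ge320\ln(3d)$, these sum to at most $1/d$. Assume that all four events hold. Then Lemma 9, (11) and (12) are unchanged, and (13) holds with $|\psi_i|$ in place of $\nu$. The only new possibility is that a block uses both of its features. These are linearly independent, so uniqueness is unaffected.

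*Stage 2.* Let $v_i$ now denote the sum of the two coefficients. If $|\psi_i|<\theta v_i$, the coefficients are $(v_i\pm\psi_i/\theta)/2$ and $D_i=1$. Thus the formula for $D_i$ in (11) acquires the term $-\theta(\theta v_i-|\psi_i|)_+$.

Replace $v_i$ by $\min(v_i,2U)$ in this term. It then vanishes outside exceptional blocks, and its absolute values sum to at most $2\rho^2$. The optimality equations are now a bounded continuous perturbation of a nonsingular linear system, so they have a solution by Brouwer's theorem. That solution obeys the estimates of Lemma 10. In particular $v_i<2U$, so the truncation is inactive. The feature $\omega_i$ has coefficient at least $v_i/2>a$ and becomes free.

*Later stages.* A block with one free feature behaves as before. A block with two free features is exceptional and has $D_i=0$. Both of its coefficients are at least $(t+u+\phi_i-2U)/2$, which exceeds $a$ for $t\ge3U/2$, so both stay free.

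At $t=2U$, formula (11) would give such a block $|D_i|=O(U\theta^2)$. Omitting these blocks therefore changes $\Phi(2U)$ by $O(1)$ and keeps the slope of $\Phi$ in $[\rho^2,2\rho^2]$. The induction in Lemma 11 and the bound on the decrease of $Q$ apply as written.

*The loss.* The rows $D_i'$ contribute at least $(f-O(1))m$ to the noise term, and the rows $G_j'$ contribute $O(fm\sqrt{m/H})$. By (9), both $f$ and $H/m$ are large, so the sum is at least $fm/2$. As in Section B.3, the loss increases by at least a constant times $\zeta m^2\lambda^2$, where now $\zeta=2\delta/\ln(3d)$. ∎

### B.5 Proof of Corollary 5

Apply Theorem 3(a) with $m=\lfloor\sqrt{n/\ln(3d)}\rfloor$. Then $m^2\lambda^2=\Theta(\sigma^2)$, which proves the claims about $R_1$ and $R_\ell$.

For large $n$ we have $\theta b\le1$, so the proof of Lemma 9 applies to any noise vector with entries at most $1/5$ in absolute value. The perturbed noise has sub-Gaussian parameter $\sqrt{10}\nu$, and violates this condition with probability at most $2n(3d)^{-2}\le1/d$. Since $P\le d\lambda\alpha$ always, $\mathbf EP(w_*^{(1)})\le(m+3)\lambda\alpha$. Hence $S=O(\sigma^2/m)$, and Theorem 4 gives $R_{\ell,2}\le R_1+o(\sigma^2)$. ∎

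## References

A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 19:521–547, 2013.

L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

L. Breiman. Randomizing outputs to increase prediction accuracy. *Machine Learning*, 40:229–242, 2000.

P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30:927–961, 2002.

E. Chzhen, M. Hebiri, and J. Salmon. On Lasso refitting strategies. *Bernoulli*, 25:3175–3200, 2019.

A. Elsener and S. van de Geer. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733, 2018.

J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42:819–849, 2014.

L. Feng and C.-H. Zhang. Sorted concave penalized regression. *Annals of Statistics*, 47:3069–3098, 2019.

G. Kapetanios, V. Sarafidis, and A. Ventouri. Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705, 2026.

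G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52:3396–3410, 2006.

G. Liu. Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100, 2026.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113, 1975.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27:576–593, 2012.

T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11:1081–1107, 2010.

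T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19:2277–2293, 2013.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36:1509–1533, 2008.
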